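\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{cite,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\id}{\mathrm{id}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}

\begin{document}

\title{The Computational Breakdown Point of Robust PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the uncorrupted points of a data set are in general position inside an $r$-dimensional subspace, that subspace remains identifiable even if a constant fraction of the points are arbitrary outliers. Yet efficient methods, from random sampling to Outlier Pursuit, are only guaranteed to tolerate a fraction of about $1/r$. The same conflict between breakdown point and tractability has been observed throughout robust statistics since the 1980s.

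We prove that the conflict is unavoidable. Unless $\NP=\RP$, no polynomial-time algorithm tolerates an outlier fraction $r^{-1+\varepsilon}$, for any $\varepsilon>0$. This holds even if there is no noise, the uncorrupted points are incoherent and in general position, and the sample size is an arbitrarily large polynomial in $r$. The exponent is optimal, and the same limit applies to the breakdown point of every efficient equivariant regression estimator. The main step shows that the sparsest nonzero vector in a subspace of $\R^m$ is NP-hard to approximate within $m^{1-\varepsilon}$. That reduction is deterministic, does not use the PCP theorem, and works over every field. It therefore also gives NP-hardness within $m^{1-\varepsilon}$ for the minimum distance of a linear code, and within $m^{1/2-\varepsilon}$ for the shortest vector in a lattice.
\end{abstract}

\section{Introduction}

Consider a data matrix of the form
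$$
M=L_0+C_0,
$$
in which $L_0$ has rank $r$, and $C_0$ is supported on an unknown fraction $\gamma$ of the columns. How large can $\gamma$ be, if the column space of $L_0$ is to be found exactly and in polynomial time?

Xu, Caramanis and Sanghavi \cite{XCS} showed that a convex program, Outlier Pursuit, succeeds when $\gamma$ is at most a constant times $1/(\mu r)$, where $\mu$ is an incoherence parameter. They also pointed out that the order $1/r$ cannot be improved without further assumptions. The uncorrupted points may sit on $r$ lines, and then outliers placed on one more line look just like them.

This obstruction requires degenerate data. It disappears as soon as the uncorrupted points are in general position within their subspace, as they almost surely are when drawn from a density. Exhaustive search then tolerates a constant fraction of outliers. Efficient methods, however, remain stuck near $1/r$. The pattern is an old one, and it is part of the motivation given in \cite{XCS}. Donoho \cite{Donoho} found that many practical estimators break down at a fraction inversely proportional to the dimension, while estimators with a constant breakdown point, such as least median of squares \cite{RL}, call for combinatorial search. It is natural to ask whether a better algorithm has simply been overlooked.

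{\em Our results:} We show that none has, unless $\NP=\RP$. For every $\varepsilon>0$, recovery at $\gamma=r^{-1+\varepsilon}$ is NP-hard under randomized reductions, on instances whose uncorrupted points are in general position and have $\mu\le16$. In one case of the theorem there are $8r$ points in $\R^{r+1}$, and all but $8r^{\varepsilon}$ of them lie on a hyperplane. It is hard even to tell such data from data in which no hyperplane contains more than $r$ points. Thus, in the worst case over these instances, the guarantee of Outlier Pursuit is within a factor $r^{o(1)}$ of that of any efficient method, although it is a factor of order $r$ away from the identifiability limit.

\subsection*{Related Work}

Algorithms for subspace recovery are surveyed in \cite{LM}. Constant outlier fractions can be handled under quantitative assumptions on the distribution of the uncorrupted points, such as certifiable moment bounds \cite{BaKo}. Under general position assumptions in $\R^p$, the known efficient methods need an uncorrupted fraction of about $r/p$; see Hardt and Moitra \cite{HM}, and the recent sharp analysis of Tyler's estimator \cite{LZ}. For hyperplanes this again means $\gamma\approx1/r$.

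On the negative side, finding the hyperplane containing the most points is NP-hard \cite{Khachiyan}. Gap versions of subspace recovery are hard under the Small Set Expansion Hypothesis \cite{HM,BK}. Those gap instances consist of vectors with two nonzero coordinates, which are far from general position. Average-case heuristics must be used with care here, since the low-degree method is known to mispredict a subspace recovery problem \cite{JV}.

Minimizing the number of points off a hyperplane is the same as finding a sparsest nonzero vector in a subspace. The strongest hardness results for this problem that we know of give every constant factor under polynomial-time reductions, and $2^{\log^{1-\varepsilon}m}$ under quasi-polynomial ones \cite{BGLR}. Similar bounds hold for its affine version \cite{ABSS,AK}, for the minimum distance of codes \cite{DMS}, and for the Euclidean shortest vector problem \cite{Khot,HR}. Polynomial factors with small fixed exponents were recently announced for two affine problems, closest vector and binary nearest codeword \cite{OpenAI}. Our application needs the homogeneous problem, over the reals, with the optimal exponent.

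Several of our tools come from earlier work. Signed combinations of local assignments with consistent marginals are the super-assignments of Dinur, Kindler, Raz and Safra \cite{DKRS}, who also compose them recursively. Hardness proofs that bound the length of lists and avoid the PCP theorem appear in \cite{BartoKozik,OpenAI}. Testing a three-dimensional array through its planes is due to Ben-Sasson and Sudan \cite{BS}, and interpolating from an error-free subgrid is a standard step in low-degree testing \cite{RS}. Our hash functions are those of Guruswami, Umans and Vadhan \cite{GUV}, whose linearity in characteristic two was noted by Cheraghchi \cite{Cheraghchi}. The new ingredient is an exact gluing theorem for signed tables. It remains valid when each table has far more nonzero entries than there are tables, and it can be applied recursively at polynomial total cost.

\section{Problem Setup}

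The input is an integer matrix $M$ with $n$ columns in $\R^p$. A set of $(1-\gamma)n$ columns, the {\em inliers}, spans an $r$-dimensional subspace $U_0$. The other columns, the {\em outliers}, lie outside $U_0$ and are otherwise unrestricted. The task is to output $U_0$. Running time is measured against the bit length of $M$. Our hard instances have $p=r+1$, and the algorithm may know $r$.

\subsection{General position: When do the data determine the subspace?}

We say that the inliers are {\em in general position} if every $r$ of them are linearly independent. Any other $r$-dimensional subspace then contains at most $r-1+\gamma n$ columns. Hence $U_0$ is the unique $r$-dimensional subspace containing the most columns as long as
\begin{equation}\label{eq:ident}
\gamma<\frac12-\frac{r-1}{2n}.
\end{equation}

As in \cite{XCS}, the inliers are {\em $\mu$-incoherent} if their leverage scores are at most $\mu r/((1-\gamma)n)$. Equivalently, for every inlier $M_i$ and every $u\in U_0$,
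\begin{equation}\label{eq:incoh}
\langle M_i,u\rangle^2\le\frac{\mu r}{(1-\gamma)n}\sum_{j\text{ inlier}}\langle M_j,u\rangle^2 .
\end{equation}

{\bf Other Notation:} We write $[q]=\{1,\dots,q\}$ and $\F=\F_2$. Logarithms are binary unless written $\ln$. The {\em weight} of a vector is its number of nonzero entries. Given a field $\K$, a {\em table} on a finite set $X$ is a function $\nu:X\to\K$. It is {\em $s$-sparse} if its weight is at most $s$. The {\em marginal} of $\nu$ under a map $\phi:X\to Y$ is the table
$$
(\phi_*\nu)(y)=\sum_{x:\,\phi(x)=y}\nu(x).
$$
The terms of this sum may cancel, which is the main difficulty in what follows.

\section{Main Results and Consequences}

\subsection{Hardness}

Our first theorem builds a subspace whose only sparse vectors are combinations of encoded solutions of a given formula.

\begin{theorem}[Arbitrary Points]\label{thm:sparse}
For every $\varepsilon\in(0,1/2)$, a deterministic polynomial-time algorithm maps a 3-CNF formula of size at most $N$ to a matrix $H$, with entries in $\{0,\pm1\}$ and with $m\ge N$ columns, such that the following holds over every field $\K$.
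\begin{enumerate}
\item[(a)] Each satisfying assignment $x$ has an associated nonzero vector $e(x)\in\{0,1\}^m$ in $\ker H$, of weight at most $m^{\varepsilon}$.
\item[(b)] Every vector in $\ker H$ of weight at most $m^{1-\varepsilon}$ is a linear combination of these vectors $e(x)$. In particular, it is zero if the formula is unsatisfiable.
\end{enumerate}
\end{theorem}

To read this geometrically, let the columns of $G$ be a basis of the real kernel of $H$, and regard the $m$ rows of $G$ as data points. The points off the hyperplane $u^\perp$ are indexed by the support of $Gu$. It is therefore NP-hard to decide whether some hyperplane leaves at most $m^\varepsilon$ outliers, or every hyperplane leaves more than $m^{1-\varepsilon}$. These points are highly degenerate. The second theorem removes the degeneracy.

\begin{theorem}[Inliers in General Position]\label{thm:main}
Fix $\varepsilon\in(0,1/2)$ and an integer $k\ge1$. Call an integer matrix with $r+1$ rows and $n=8r^k$ columns {\em admissible} if its inliers span a hyperplane $U_0$, are in general position and $16$-incoherent, and if
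$$
\gamma\le r^{-1+\varepsilon}.
$$
Unless $\NP=\RP$, no randomized polynomial-time algorithm does either of the following with probability at least $2/3$ on every instance:
\begin{enumerate}
\item[(a)] recover $U_0$ from an admissible matrix;
\item[(b)] distinguish admissible matrices from matrices of the same shape in which every $r+1$ columns are linearly independent.
\end{enumerate}
\end{theorem}

The exponent cannot be improved. Outlier Pursuit recovers $U_0$ when $\gamma/(1-\gamma)\le9/(121\mu r)$ \cite{XCS}. Also, for $n\ge2r$, a random set of $r$ columns consists of inliers with probability at least $(1-2\gamma)^r$. Hence repeated sampling \cite{FB} takes polynomial time when $\gamma=O(\log r/r)$. The efficiently attainable outlier fraction is thus $r^{-1+o(1)}$, while by (\ref{eq:ident}) the identifiable fraction tends to $1/2$ for $k\ge2$.

\subsection{Consequences}

A regression estimator maps rational data $(X,y)$, with $n$ observations and $r$ regressors, to a vector $T(X,y)\in\mathbb{Q}^r$. It is {\em equivariant} if $T(X,ay+X\beta)=aT(X,y)+\beta$ for all $a\ne0$ and all $\beta$. It {\em withstands} a fraction $\gamma$ at $(X,y)$ if it stays bounded when any $\gamma n$ or fewer observations are replaced arbitrarily.

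\begin{corollary}\label{cor:reg}
Fix $\varepsilon\in(0,1/2)$ and $k\ge1$. Unless $\NP=\RP$, no polynomial-time equivariant estimator withstands a fraction $r^{-1+\varepsilon}$, for all large $r$, at every data set with $n=8r^k$ in which any $r$ rows of $X$ are linearly independent.
\end{corollary}

\begin{corollary}\label{cor:codes}
For every $\varepsilon>0$, the following are NP-hard under deterministic reductions: approximating the least weight of a nonzero vector in a subspace of $\mathbb{Q}^m$ or $\F_2^m$ within $m^{1-\varepsilon}$, and approximating the Euclidean length of a shortest nonzero vector of a lattice in $\mathbb{Z}^m$ within $m^{1/2-\varepsilon}$.
\end{corollary}

The first exponent is trivially optimal. The second is optimal unless $\NP=\mathsf{coNP}$ \cite{AR}.

\section{Proof of Theorem~\ref{thm:sparse}}

If exponential size were allowed, we could use one table indexed by all assignments, and require it to vanish on those that violate the formula. We will replace this table by its marginals on smaller quotient spaces, require these to be consistent, and repeat. Consistent marginals need not come from any table. We show that they do whenever they are sparse and the quotients are suitably chosen.

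\subsection*{Roadmap of the Proof}
\begin{enumerate}
\item We prove a gluing theorem: sparse, pairwise consistent tables on three families of quotients of a space are the marginals of one sparse table.
\item We use it to reduce the dimension of the spaces from $\ell$ to $\ell^{3/4}$, while multiplying their number by $\ell^{O(1)}$. The exponents form a geometric series, so reaching polylogarithmic dimension has polynomial cost.
\item We use it again, with different quotients, until the number of points in each space is only slightly larger than the sparsity we can control.
\end{enumerate}

Fix a rational $\alpha\in(0,\varepsilon/9]$. For a constant $B$ to be chosen large in terms of $\alpha$, put
$$
\kappa=\lceil B\log N\rceil,\qquad S=2^\kappa,\qquad \ell_0=\lfloor(1+2\alpha)\kappa\rfloor,\qquad \ell_1=\lceil(1+4\alpha)\kappa\rceil .
$$
The letter $c$ denotes constants that depend on $\alpha$ but {\em not on $B$}. Since $N$ is only an upper bound on the numbers of variables and clauses, we may assume it is large in terms of $\alpha$ and $B$. In this section, vector spaces and linear maps are over $\F$, and tables take values in $\K$.

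\begin{definition}
A family of maps $(h_t)_{t\in[q]}$ on $X$ is {\em $\delta$-lossless} if
$$
\E_t\,|h_t(P)|\ge(1-\delta)|P|\qquad\text{for all }P\subseteq X\text{ with }|P|\le S,
$$
where the {\em seed} $t$ is uniform. An element of $P$ is {\em isolated} by $h_t$ if no other element of $P$ has the same image.
\end{definition}

We need three preliminary lemmas, which are proved in the Appendix. The essential point in the first is that the number of seeds depends on $S$ only through $\log S$.

\begin{lemma}\label{lem:hash}
Let $B$ be large enough in terms of $\alpha$, and let $\ell,1/\delta\le N^2$. One can construct in polynomial time a $\delta$-lossless family of $q$ linear maps $\F^\ell\to\F^{\ell_0}$, with $q\le(2\ell\kappa/\delta)^c$ and $7q\le S^\alpha$.
\end{lemma}

\begin{lemma}\label{lem:basic}
Let $(h_t)$ be a $\delta$-lossless family of linear maps on $X$.
\begin{enumerate}
\item[(a)] Let $|P|\le S$. On average over $t$, at most $2\delta|P|$ elements of $P$ are not isolated, and at most $\delta|P|$ fibers contain two or more elements of $P$.
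\item[(b)] If $\delta<1/2$, an $S$-sparse table whose marginals under all $h_t$ vanish is zero.
\item[(c)] Following each $h_t$ by a $\delta$-lossless family, with an independent seed, gives a $2\delta$-lossless family.
\item[(d)] For any space $W$, the family $h_t\oplus\id$ on $X\oplus W$ is $\delta$-lossless, and the family $h_t\otimes\id$ on $X\otimes W$ is $2\kappa\delta$-lossless.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:compl}
Given at most $S^\alpha$ linear maps $g_j:X\to\F^{\ell_0}$, where $\dim X\ge\ell_1$, one can find in polynomial time a decomposition $X=Z\oplus X'$ with $\dim Z=\ell_1$, and linear maps $A_j:X'\to Z$, such that $g_j(z+x')=g_j(z+A_jx')$ for all $j$, $z\in Z$ and $x'\in X'$.
\end{lemma}

\subsection{The Gluing Theorem}

Let $K_{a,t}$ be subspaces of $X$, indexed by a {\em direction} $a\in\{1,2,3\}$ and a seed $t\in[q]$. We call $X_{a,t}=X/K_{a,t}$ a {\em window}. For $a\ne b$, the {\em overlap} of $X_{a,t}$ and $X_{b,t'}$ is $X/(K_{a,t}+K_{b,t'})$. Two points in these windows {\em agree} if they have the same image in the overlap. Two tables on them are {\em consistent} if they have the same marginal there. Given $\delta$, a subspace $K$ is {\em $b$-transverse} if the quotient maps $X/K\to X/(K+K_{b,t})$, $t\in[q]$, form a $\delta$-lossless family.

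\begin{definition}
The subspaces $K_{a,t}$ form a {\em cover} of $X$ if the following hold for some $\delta\le10^{-3}$.
\begin{enumerate}
\item[(C1)] Whenever $\{a,a',b\}=\{1,2,3\}$, all subspaces $K_{a,t}$ and $K_{a,t}+K_{a',t'}$ are $b$-transverse.
\item[(C2)] Suppose we are given $y_1\in X_{1,t_1}$, and points $y_{2,t}\in X_{2,t}$ and $y_{3,t}\in X_{3,t}$ defined for some of the seeds. Call $(t,t')$ {\em good} if $y_1,y_{2,t},y_{3,t'}$ are defined and agree pairwise. If a fraction at least $1-24\delta$ of all pairs are good, then there is an $x\in X$ that, for each $a\in\{2,3\}$, has image $y_{a,t}$ for at least $7q/8$ seeds $t$.
\end{enumerate}
\end{definition}

Condition (C2) concerns a single point per window. The next theorem extends it to signed tables, and the conclusion is exact.

\begin{theorem}\label{thm:glue}
Let $\nu_{a,t}$ be $s$-sparse tables on the windows of a cover of $X$, where $3qs\le S$. If any two tables in different directions are consistent, then they are all marginals of one $6s$-sparse table on $X$.
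\end{theorem}

\begin{IEEEproof}
We prove the following claim. From any nonzero consistent family of total weight at most $S$, one can subtract the marginals of a table of weight one so that the total weight drops by at least $q/2$. Subtraction preserves consistency, and the total weight starts at no more than $3qs$. Hence at most $6s$ subtractions reduce the family to zero, which proves the theorem.

{\bf Step 1: Matching entries.} Let $\Sigma_a=\{(t,y):y\in\supp\nu_{a,t}\}$ and $n_a=|\Sigma_a|$. Let $b\ne a$. An entry $\sigma=(t,y)\in\Sigma_a$ is {\em matched at $(b,t')$} if the image of $y$ in the overlap has exactly one preimage in $\supp\nu_{a,t}$, and exactly one preimage $y'$ in $\supp\nu_{b,t'}$. We then call $(t',y')$ its {\em partner}. By consistency, partners have the same table value.

By (C1) and Lemma~\ref{lem:basic}(a), $y$ is isolated in $\supp\nu_{a,t}$ for at least $(1-2\delta)n_aq$ of the pairs $(\sigma,t')$. For such a pair the marginal at the image of $y$ is nonzero, so this image has a preimage in $\supp\nu_{b,t'}$. Distinct isolated points have distinct images. Therefore $(1-2\delta)n_a\le n_b$. By symmetry, all three $n_a$ are positive and within a factor $2$ of each other. Summed over $t$ and $t'$, at most $\delta n_bq$ images have two or more preimages in $\supp\nu_{b,t'}$. Thus
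\begin{equation}\label{eq:match}
\Pr_{\sigma\in\Sigma_a,\ t'\in[q]}\big[\sigma\text{ is not matched at }(b,t')\big]\le2\delta+\delta\, n_b/n_a\le4\delta .
\end{equation}
Moreover, $((t,y),t')\mapsto((t',y'),t)$ is a partial injection from $\Sigma_a\times[q]$ to $\Sigma_b\times[q]$. So passing from a uniform pair to its partner increases the probability of any event by a factor at most $2$, relative to the uniform distribution on $\Sigma_b\times[q]$.

{\bf Step 2: Closing triangles.} Draw $\sigma=(t_1,y_1)\in\Sigma_1$ and $t_2,t_3\in[q]$ uniformly and independently. We exclude four events.
\begin{enumerate}
\item $\sigma$ has no partner $\sigma_2$ at $(2,t_2)$. This has probability at most $4\delta$.
\item $\sigma$ has no partner $\sigma_3$ at $(3,t_3)$. This has probability at most $4\delta$.
\item $\sigma_2$ exists but has no partner $\sigma_3'$ at $(3,t_3)$. By (\ref{eq:match}) and the factor $2$, this has probability at most $8\delta$.
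\item $\sigma_3$ exists but is not isolated in $\supp\nu_{3,t_3}$ by the map to $X/(K_{1,t_1}+K_{2,t_2}+K_{3,t_3})$. For fixed $t_3$, these maps are $2\delta$-lossless with seed $(t_1,t_2)$, by (C1) and Lemma~\ref{lem:basic}(c). So this has probability at most $2\cdot4\delta$.
\end{enumerate}
Outside these events, $\sigma_3,\sigma,\sigma_2,\sigma_3'$ have the same image in the triple quotient, because consecutive members of this list are partners. Isolation forces $\sigma_3'=\sigma_3$. Hence $\sigma,\sigma_2,\sigma_3$ agree pairwise with probability at least $1-24\delta$.

{\bf Step 3: Removing a point.} Fix $\sigma$ for which this probability, over $(t_2,t_3)$, is at least $1-24\delta$. Let $\omega$ be its table value, and let $y_{a,t}$ be the point of its partner at $(a,t)$, when there is one. Take $x$ from (C2), and subtract the marginals of the table with the single value $\omega$ at $x$. At least $14q/8$ of the tables in directions $2$ and $3$ lose a nonzero entry. Each of the other tables, of which there are at most $10q/8$, gains at most one. This proves the claim.
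\end{IEEEproof}

\subsection{Systems and Refinements}

A {\em system} is a multigraph without loops or isolated vertices, with the following data. Each vertex $v$ has a space $X_v$ and an allowed set $\Omega_v\subseteq X_v$; it is {\em free} if $\Omega_v=X_v$. Each edge $uv$ has linear maps $\phi:X_u\to Y$ and $\psi:X_v\to Y$ into a common target. A {\em solution} is a family of tables $\nu_v$ on $X_v$, supported in $\Omega_v$, with $\phi_*\nu_u=\psi_*\nu_v$ on every edge. It is $s$-sparse if each of its tables is. The {\em size} of a system is its number of vertices and edges, and its {\em width} is $\max_v\dim X_v$. We store the linear maps as matrices, and do not write out any table until the end.

\begin{definition}
A system $\Sys'$ is a {\em refinement} of $\Sys$ with {\em loss} $\beta$ if each vertex $w$ of $\Sys'$ has a parent $v$ in $\Sys$ and a linear map $\pi_w:X_v\to X_w$, such that the encoding $(\mathcal E\nu)_w=(\pi_w)_*\nu_v$ has two properties. First, $\mathcal E$ maps solutions to solutions. Second, for $s\le S^{1-\alpha}$, every $s$-sparse solution of $\Sys'$ equals $\mathcal E\nu$ for a $\beta s$-sparse solution $\nu$ of $\Sys$.
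\end{definition}

We use two basic operations. All vertices that they create are free, and all seed counts satisfy $7q\le S^\alpha$.

{\em Shortening.} Let the width be at most $\ell$. Restrict the target of each edge to the sum of its two images, which has dimension at most $2\ell$. Take a $\frac14$-lossless family $(h_t)$ on this space from Lemma~\ref{lem:hash}, and replace the edge by the $q$ edges $(h_t\phi,h_t\psi)$. All targets are now $\F^{\ell_0}$. This is a refinement with loss $1$, by Lemma~\ref{lem:basic}(b) applied to the $2s$-sparse table $\phi_*\nu_u-\psi_*\nu_v$.

{\em Replacement.} Let $v$ be a free vertex with a cover of $X_v$. Suppose that for each edge at $v$, with map $\phi$ on $X_v$, we have a subspace $K_\phi\subseteq\ker\phi$ that is $b$-transverse for some direction $b=b(\phi)$. Replace $v$ by the $3q$ windows, joined by edges expressing their consistency. For each edge at $v$, add a vertex with space $X_v/K_\phi$, and move the end of the edge to it. Join this vertex to each window $X_{b,t}$, $t\in[q]$, by an edge equating their marginals on $X_v/(K_\phi+K_{b,t})$.

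\begin{lemma}\label{lem:replace}
Replacing any set of such vertices simultaneously is a refinement with loss $6$.
\end{lemma}

\begin{IEEEproof}
The maps $\pi_w$ are the quotient maps, so solutions are mapped to solutions. Conversely, take an $s$-sparse solution of the new system, with $s\le S^{1-\alpha}$. For each replaced $v$, Theorem~\ref{thm:glue} gives a $6s$-sparse table $\nu_v$ whose marginals are the window tables. Compare the given table on $X_v/K_\phi$ with the marginal of $\nu_v$. Their difference is $7s$-sparse, and has zero marginal on $X_v/(K_\phi+K_{b,t})$ for every $t$. By Lemma~\ref{lem:basic}(b) it is zero. So the given solution is $\mathcal E\nu$, and $\nu$ satisfies the original edges.
\end{IEEEproof}

\subsection{From Polynomial to Polylogarithmic Width}

\begin{lemma}\label{lem:tensor}
Let a system have width at most $\ell$, where $\kappa^{13}\le\ell\le N$, and let its non-free vertices have dimension at most $\ell_1$. Three refinements with total loss $6$ reduce its width to at most $\ell^{3/4}$, and multiply its size by at most $\ell^c$.
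\end{lemma}

\begin{IEEEproof}
Let $f$ be the least integer with $(f-1)f^2\ge\ell$. For large $N$ we have $\ell_0\le f$ and $(\ell_0+2)f^2\le\ell^{3/4}$. Let $\delta=1/(1000f^2)$, and let $h_t:\F^f\to\F^{\ell_0}$ be a $\delta/(2\kappa)$-lossless family with $q\le\ell^c$ seeds.

{\bf Step 1: A cover.} On the space $X=\F^f\otimes\F^f\otimes\F^f$ of three-dimensional arrays, let $K_{a,t}$ be the kernel of $h_t$ applied along axis $a$. A tensor product of linear maps has as its kernel the sum of the kernels along the separate axes. By Lemma~\ref{lem:basic}(d), therefore,
\begin{equation}\label{eq:axis}
\text{any sum of kernels of maps applied along axes other than $b$ is $b$-transverse.}
\end{equation}
This gives (C1).

For (C2), draw two lists $T_2,T_3$, each of $f$ independent uniform seeds. Let $\Theta_a:\F^f\to\F^{f\ell_0}$ stack the maps $h_t$, $t\in T_a$. We require the following.
\begin{enumerate}
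\item All pairs in $T_2\times T_3$ are good. This fails with probability at most $24\delta f^2$.
\item Both $\Theta_a$ are injective. Losslessness on $\{0,u\}$ gives $\Pr_t[h_tu=0]\le2\delta$ for $u\neq0$. So this fails with probability at most $2\cdot2^f(2\delta)^f\le8\delta$.
\item At least $7q/8$ seeds $t$ have $\{t\}\times T_3$ entirely good, and at least $7q/8$ have $T_2\times\{t\}$ entirely good. By Markov's inequality this fails with probability at most $2\cdot8\cdot24\delta f$.
\end{enumerate}
The sum is at most $416\delta f^2<1$, so suitable lists exist. Stack the arrays $y_{a,t}$, $t\in T_a$, along axis $a$ into an array $Y_a$, and let $\Theta_a$ act along axis $a$. The first requirement says that $\Theta_3Y_2=\Theta_2Y_3$. Define $x$ by applying a left inverse of $\Theta_2$ to $Y_2$. Maps along different axes commute, so $\Theta_3x=Y_3$. Then $\Theta_3\Theta_2x=\Theta_3Y_2$, and hence $\Theta_2x=Y_2$. If $\{t\}\times T_3$ is good, then $y_{2,t}$ and the image of $x$ in $X_{2,t}$ have the same image under $\Theta_3$, so they are equal. The same argument applies in direction $3$, and (C2) follows.

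{\bf Step 2: Adapting the edges to the axes.} An arbitrary edge map need not factor through a small quotient along one axis. We arrange this by storing its partial sums inside the array.

First shorten the system. For each free vertex $v$ and each edge at $v$, with map $\phi$, define a linear embedding $\iota_\phi:X_v\to X$ as follows. By {\em slice $i$} we mean the entries with index $i$ on axis $1$. Write the coordinates of $x\in X_v$, padded with zeros, into slices $x^1,\dots,x^{f-1}$, in a way that does not depend on $\phi$. Then $\phi(x)=\sum_{i<f}\phi_i(x^i)$ for linear maps $\phi_i$. In slice $f$ write the partial sums $p_i=\sum_{j\le i}\phi_j(x^j)$, $i<f$, padded with zeros. They fit because $\ell_0\le f$. An array lies in $\iota_\phi(X_v)$ exactly when, for every $i<f$, it satisfies
\begin{equation}\label{eq:local}
p_i=p_{i-1}+\phi_i(x^i),\quad\text{and the padding in slices $i$ and $f$ is zero,}
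\end{equation}
where $p_0=0$. For a given $i$, this involves only slices $i$ and $f$.

Now replace $v$ by one free {\em copy} of $X$ for each edge at $v$, with the following connections.
\begin{enumerate}
\item The edge is moved to its copy, where its map reads $p_{f-1}$.
\item For $i<f$ and $t\in[q]$, let $\theta_{i,t}$ apply $h_t$ along axis $1$ and also retain slices $i$ and $f$. Add a free {\em check} vertex with space $\theta_{i,t}\iota_\phi(X_v)$. Join it to the copy by an edge whose maps are the inclusion and $\theta_{i,t}$.
\item Order the copies of $v$. For each $t$, join consecutive copies by an edge whose two maps apply $h_t$ along axis $2$ and discard slice $f$.
\end{enumerate}
This is a refinement with loss $1$, under the maps $\iota_\phi$ and $\theta_{i,t}\iota_\phi$. Solutions are clearly mapped to solutions. Conversely, take an $s$-sparse solution with $s\le S^{1-\alpha}$. Let $\nu'$ be the restriction of a copy's table to the arrays that violate (\ref{eq:local}) for a fixed $i$. The violation can be read from the image under $\theta_{i,t}$, and it does not occur in the check space. Hence $(\theta_{i,t})_*\nu'=0$ for every $t$, and $\nu'=0$ by Lemma~\ref{lem:basic}(b),(d). So the copy's table is $(\iota_\phi)_*\nu^\phi$ for an $s$-sparse table $\nu^\phi$ on $X_v$. By the third group of edges and the same lemma, all the $\nu^\phi$ equal one table $\nu_v$. The check tables are its marginals, and the first group of edges says that it satisfies the original constraints.

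{\bf Step 3: Replacement.} Every edge map at a copy now factors through a map $\F^f\to\F^{\ell_0+2}$ applied along axis $1$ or axis $2$. The kernel of that map on $X$ is $3$-transverse by (\ref{eq:axis}). We may therefore replace all copies, using Lemma~\ref{lem:replace}. The resulting vertices, and the check vertices, have dimension at most $(\ell_0+2)f^2\le\ell^{3/4}$. Each of the three refinements multiplies the size by a fixed polynomial in $f$ and the number of seeds.
\end{IEEEproof}

\subsection{From Polylogarithmic to Nearly Optimal Width}

\begin{lemma}\label{lem:split}
Let a system have width at most $\kappa^{13}$, and size at most $S^\alpha$ after shortening. Two refinements with total loss $6$ replace every free vertex of dimension $\ell\ge\ell_1+3$ by vertices of dimension $\ell-\lfloor(\ell-\ell_1)/3\rfloor$, and multiply the size by at most $\kappa^c$.
\end{lemma}

\begin{IEEEproof}
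Shorten the system, and fix such a vertex $v$. Put $d=\lfloor(\ell-\ell_1)/3\rfloor$ and $\delta=10^{-3}$.

Apply Lemma~\ref{lem:compl} to a $\delta$-lossless family on $\F^{\ell_1+d}$ from Lemma~\ref{lem:hash}. After choosing bases, we obtain $q\le\kappa^c$ linear maps $A_t:\F^d\to\F^{\ell_1}$ such that the members of that family factor through the maps
\begin{equation}\label{eq:merge}
(z,x)\mapsto z+A_tx .
\end{equation}
Hence the family (\ref{eq:merge}) is also $\delta$-lossless.

Next apply Lemma~\ref{lem:compl} to the edge maps $\phi$ at $v$. It gives $X_v=Z\oplus X'$ and maps $A_\phi:X'\to Z$. Write $X'=X_1\oplus X_2\oplus X_3\oplus W$ with $\dim X_a=d$, and identify $Z$ with $\F^{\ell_1}$ and each $X_a$ with $\F^d$. Define
$$
K_{a,t}=\{x+A_tx:x\in X_a\},\qquad K_\phi=\{x+A_\phi x:x\in X_1\}\subseteq\ker\phi .
$$
In the coordinates $(z;x_1,x_2,x_3,w)$, taking the quotient by $K_{a,t}$ adds $A_tx_a$ to $z$ and deletes $x_a$. Taking the quotient by $K_\phi$ does the same with $A_\phi x_1$. By (\ref{eq:merge}) and Lemma~\ref{lem:basic}(d), condition (C1) holds and $K_\phi$ is $2$-transverse.

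To verify (C2), write $y_1=(z_1;x_2,x_3,w)$. For a good pair $(t,t')$, agreement with $y_1$ forces
$$
y_{2,t}=(z_1+A_{t_1}u_t+A_tx_2;\ u_t,x_3,w),\qquad
y_{3,t'}=(z_1+A_{t_1}u'_{t'}+A_{t'}x_3;\ u'_{t'},x_2,w),
$$
where $u_t$ and $u'_{t'}$ denote their $X_1$-coordinates. Agreement with each other forces $u_t=u'_{t'}$. Choose $t^*$ that forms a good pair with every seed in a set $T$ of size at least $(1-24\delta)q$, and put $u=u_{t^*}$. Then $u'_{t'}=u$ on $T$. Also $u_t=u$ for each $t$ that forms a good pair with some member of $T$. The fraction of other seeds $t$ is at most $24\delta/(1-24\delta)<1/8$. Thus $x=(z_1+A_{t_1}u;\ u,x_2,x_3,w)$ satisfies (C2).

Now apply Lemma~\ref{lem:replace} to all these vertices. The spaces replacing $X_v$ have dimension $\ell-d$.
\end{IEEEproof}

\subsection{Completing the Reduction}

The initial system has a free {\em root} vertex, whose space is the set of all assignments. Take a $\frac14$-lossless family $(h_t)$ on it. For each clause $Q$ and seed $t$, add a vertex whose points are pairs consisting of an element of $\F^{\ell_0}$ and an assignment to the variables of $Q$. The allowed points are those that satisfy $Q$. Join this vertex to the root by the identity and the map $x\mapsto(h_tx,x|_Q)$. This system has size at most $N^c$ and width at most $N$, and its non-free vertices have dimension at most $\ell_0+3\le\ell_1$.

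A satisfying assignment $x$ gives a solution in which every table has a single nonzero entry, equal to $1$. Conversely, take an $S$-sparse solution, and restrict its root table to the assignments violating a clause $Q$. This restriction has zero marginal under every $h_t$, so it is zero. Since the root table determines the others, the solution is a linear combination of those coming from satisfying assignments.

Apply Lemma~\ref{lem:tensor} with $\ell=N,N^{3/4},N^{9/16},\dots$, until the width is at most $\kappa^{13}$. This takes $O(\log\log N)$ rounds, and multiplies the size by at most
$$
\prod_{j\ge0}N^{c(3/4)^j}=N^{4c}.
$$
Then apply Lemma~\ref{lem:split} repeatedly. Each round multiplies the excess of the width over $\ell_1+2$ by at most $2/3$. So $O(\log\kappa)$ rounds bring the width down to $\ell_1+2$. Together they multiply the size by $\kappa^{O(c\log\kappa)}\le N$.

All these systems thus have size at most $N^c$, for a new constant $c$ independent of $B$, and the total loss is $6^{O(\log\log N)}\le N$. We now fix $B$ so large that Lemma~\ref{lem:hash} applies and both bounds are at most $S^\alpha$. This also supplies the size hypothesis of Lemma~\ref{lem:split} in each round. Undoing the refinements one at a time, we see that every $S^{1-2\alpha}$-sparse solution of the final system encodes an $S^{1-\alpha}$-sparse solution of the initial one.

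The tables of the final system have at most $S^\alpha2^{\ell_1+2}\le S^{1+6\alpha}$ entries in total. Take these as unknowns, and add unknowns constrained to be zero until there are $m=2^{\lceil(1+6\alpha)\kappa\rceil}$. Let $H$ express these constraints, the allowed sets, and the equalities of marginals. Its entries are in $\{0,\pm1\}$, and it does not depend on $\K$. Apart from Lemmas~\ref{lem:hash} and~\ref{lem:compl}, its construction uses only linear algebra over $\F$ and enumeration of the final spaces, so it takes polynomial time.

For a satisfying assignment $x$, let $e(x)$ be the encoding of the corresponding solution. It has exactly one $1$ per vertex, so its weight is at most $S^\alpha\le m^\varepsilon$. This proves (a). Since $m^{1-\varepsilon}\le S^{(1+7\alpha)(1-9\alpha)}\le S^{1-2\alpha}$ and the encoding is linear, (b) follows as well. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}: The Case of General Position}

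An algorithm for task (a) yields one for task (b): run it, and check whether it returns a hyperplane containing more than $r$ columns. By Valiant and Vazirani \cite{VV}, $\NP=\RP$ follows if a bounded-error polynomial-time algorithm distinguishes uniquely satisfiable 3-CNF formulas from unsatisfiable ones. It therefore suffices to map these two kinds of formulas, with probability at least $0.9$, to the two kinds of matrices in (b). The idea is to take random combinations of the points from Theorem~\ref{thm:sparse}. Each combination uses enough points to destroy all degeneracies, but so few that it rarely involves an outlier.

{\bf Step 1: The construction.} Apply Theorem~\ref{thm:sparse} over $\R$ with parameter $\eta=\varepsilon/4$, and set $r=m$, which we may assume is large. Let the columns of $G\in\mathbb{Z}^{m\times D}$ be a basis of $\ker H$, and let $g_1,\dots,g_m$ be its rows. Regard $\R^D$ as the first $D$ coordinates of $\R^{r+1}$. Put
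$$
\rho=r^{-\eta}/2,\qquad \tau=\lceil(2/\rho)\ln(800n)\rceil,\qquad J=n/(2r)\ge4 .
$$
To draw a {\em sample}, choose $\tau$ independent uniform indices in $[m]$. Its {\em generators} are the corresponding vectors $g_i$, together with the last $r+1-D$ standard basis vectors. The sample is a combination of its generators with independent uniform coefficients in $[2^{2n}]$.

Draw independent samples $b_i$ and $b_{ij}$, for $i\in[2r]$ and $j\in[J]$. Let $\Gamma$ be an integer, of polynomial bit length, bounding the norm of every possible sample. The columns of $M$ are
$$
M_{ij}=\Lambda b_i+b_{ij},\qquad\text{where }\Lambda=3(2r\Gamma^2)^r .
$$

In Steps 2--4 we assume that the formula has a unique satisfying assignment $x$. Write $e(x)=Gu_0$, and let $U_0$ be the hyperplane orthogonal to $(u_0,0)$. Call an index {\em clean} if it is outside the support of $e(x)$, that is, if $g_i\in U_0$. Call a sample clean if all its indices are. If $b_i$ and $b_{ij}$ are clean, then $M_{ij}\in U_0$.

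{\bf Step 2: There are few outliers.} A sample fails to be clean with probability $\pi\le\tau r^{\eta-1}\le r^{3\eta-1}$. By Markov's inequality, with probability at least $0.99$, at most $200\pi n\le r^{\varepsilon-1}n$ columns involve such a sample. With probability $1-o(1)$, at least $r$ of the $b_i$ are clean. The probability that, for some $i$, fewer than $J/2$ of the $b_{ij}$ are clean is at most $2r(4\pi)^{J/2}\le32r\pi^2=o(1)$.

{\bf Step 3: General position.} Let $U'=U_0\cap\R^D$, and let $W$ be a proper subspace of $U'$. Some $u\in\R^D$ is orthogonal to $W$ and is not a multiple of $u_0$. Then $Gu$ is not a multiple of $e(x)$, so its weight exceeds $m^{1-\eta}$ by Theorem~\ref{thm:sparse}(b). Hence at least $m^{1-\eta}-m^\eta\ge\rho m$ clean indices $i$ have $g_i\notin W$.

Fix a set of $j$ samples, and reveal their $j\tau$ indices one by one. Until the clean generators $g_i$ seen so far span $U'$, each new index enlarges their span with probability at least $\rho$. So the final dimension is less than $\min(j,D-1)$ with probability at most
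$$
\Pr[\mathrm{Bin}(j\tau,\rho)<j]\le2^j(1-\rho/2)^{j\tau}\le(400n)^{-j}.
$$
There are at most $(2n)^j$ such sets. Summing over $j\ge1$, with probability at least $0.99$ none of them fails. Counting the standard basis vectors as well, the generators of any $j\le r$ clean samples then span a space of dimension at least $\min(j,D-1)+r+1-D\ge j$.

Rado's theorem \cite{Rado} states that if every $j$ of a family of finite sets of vectors together span dimension at least $j$, then one can choose linearly independent vectors, one from each set. So any $r$ clean samples are independent for some real choice of coefficients. The same holds for any $r$ columns built from clean samples, as we see by setting the coefficients of the $b_i$ to zero. In each case, some $r\times r$ minor is a nonzero polynomial in the coefficients. For each remaining column, the inner product with $(u_0,0)$ is a nonzero polynomial too.

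Altogether these are at most $2^{n+1}$ polynomials, of degree at most $r$. By the Schwartz--Zippel lemma \cite{Schwartz}, the probability that any of them vanishes is at most $r2^{1-n}$. Outside this event, the inliers are exactly the columns built from clean samples, they are in general position in $U_0$, and the clean $b_i$ span $U_0$.

{\bf Step 4: Incoherence.} For $u\in U_0$, let $\|u\|_b^2=\sum\langle b_i,u\rangle^2$, with the sum over the clean $b_i$. The integer matrix $\sum b_ib_i^\top$ has $r$ nonzero eigenvalues. Each is at most $2r\Gamma^2$, and their product is a positive integer. Hence $\|u\|_2\le(2r\Gamma^2)^{(r-1)/2}\|u\|_b$, and our choice of $\Lambda$ gives
$$
|\langle b_{ij},u\rangle|\le\frac{\Lambda\|u\|_b}{3\sqrt{2r}} .
$$
Every inlier therefore has $\langle M_{ij},u\rangle^2\le\frac{16}9\Lambda^2\|u\|_b^2$. If we select one inlier $M_{ij}$ for each clean $b_i$, the triangle inequality shows that their squared inner products with $u$ sum to at least $\frac49\Lambda^2\|u\|_b^2$. By Step 2 there are $J/2$ disjoint selections. So each inlier contributes a fraction at most $8/J=16r/n$ of the sum in (\ref{eq:incoh}), and $\mu\le16$. Thus $M$ is admissible with probability at least $0.98-o(1)$.

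{\bf Step 5: Unsatisfiable formulas.} Here $Gu$ has weight more than $m^{1-\eta}$ for every $u\ne0$. Repeat Step 3 with $U'=\R^D$, calling every index clean. The generators of any $j\le r+1$ samples now span dimension at least $\min(j,D)+r+1-D\ge j$. Hence, with probability at least $0.99-o(1)$, every $r+1$ columns of $M$ are linearly independent. \hfill$\blacksquare$

\subsection*{Proof of Corollary~\ref{cor:reg}}

We use the classical exact fit argument \cite{RL}. Given an admissible matrix, treat its columns as observations. Take as the response a coordinate in which the normal of $U_0$ is nonzero. Then $y=X\beta+z$, where $\beta$ describes $U_0$ and $z$ is supported on the outliers. Any $r$ inlier rows of $X$ are independent. So by changing only the outlier rows, we obtain a matrix $X'$ in which any $r$ rows are independent.

For every $a\ne0$, the data set $(X,az)$ differs from $(X',0)$ only at the outliers. Thus $T(X,az)=aT(X,z)$ is bounded in $a$. It follows that $T(X,z)=0$, and so $T(X,y)=\beta$. We try each of the $r+1$ coordinates as the response, and keep the hyperplane containing the most points. By (\ref{eq:ident}) this is $U_0$ for large $r$, and Theorem~\ref{thm:main} applies. \hfill$\blacksquare$

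\subsection*{Proof of Corollary~\ref{cor:codes}}

We may assume $\varepsilon<1$. Apply Theorem~\ref{thm:sparse} with parameter $\varepsilon/2$. If the kernel is zero, the formula is unsatisfiable. Otherwise the claim about weights is immediate. For lattices use $\ker H\cap\mathbb{Z}^m$, a basis of which can be computed in polynomial time. If the formula is satisfiable, it contains a vector $e(x)$ of length at most $m^{\varepsilon/4}$. If not, each of its nonzero vectors has more than $m^{1-\varepsilon/2}$ nonzero integer entries, and so has length more than $m^{1/2-\varepsilon/4}$. \hfill$\blacksquare$

\section{Conclusion and Future Directions}

For inliers in general position, the outlier fraction that can be tolerated in polynomial time is $r^{-1+o(1)}$, unless $\NP=\RP$. Neither incoherence nor a polynomially larger sample changes this exponent. An efficient method with a constant breakdown point must therefore use further information, such as moment bounds on the inliers or randomness of the outliers.

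Our results are worst-case, and the instances of Theorem~\ref{thm:main} are in general position only by an exponentially small margin. It would be useful to know how strong a quantitative version of general position is needed before the problem becomes easy. We also leave open the range of outlier fractions between $(\log r)/r$ and $r^{-1+\varepsilon}$, and the true running time above it, where random sampling takes time exponential in $\gamma r$.

\appendices
\section{Proofs of the Preliminary Lemmas}

\subsection{Proof of Lemma~\ref{lem:hash}}

We use Theorem 3.3 of \cite{GUV}, which states the following. Let $E$ be irreducible of degree $\ell$ over $\F_q$, and let $g,j$ be positive integers. For a polynomial $F$ over $\F_q$ of degree less than $\ell$, and $t\in\F_q$, put
$$
h_t(F)=\big((F^{g^i}\bmod E)(t)\big)_{i=0}^{j-1}\in\F_q^j .
$$
Then every set $P$ of at most $g^j$ such polynomials satisfies
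$$
\sum_{t\in\F_q}|h_t(P)|\ge\big(q-(\ell-1)(g-1)j\big)|P| .
$$

Let $g$ be the least power of two with $g^\alpha\ge2\ell\kappa/\delta$, and let $q$ be the largest power of two not exceeding $g^{1+\alpha}$. Let $j=\lceil\kappa/\log g\rceil\le\kappa$. Then $g^j\ge S$ and $q\ge g\ell\kappa/\delta$, so the family is $\delta$-lossless. Since $g$ and $q$ are powers of two, each $h_t$ is $\F$-linear. We restrict it to polynomials with coefficients in $\F$.

We have $q\le(2\ell\kappa/\delta)^c\le N^{6c}$, so $7q\le S^\alpha$ when $B$ is large in terms of $\alpha$. The output has
$$
j\log q\le(1+\alpha)\kappa+\log q\le(1+2\alpha)\kappa
$$
bits, which we pad to $\ell_0$. In characteristic two, the required irreducible polynomials can be found deterministically in polynomial time \cite{Shoup}. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:basic}}

A fiber with $i\ge2$ elements of $P$ contributes $i-1\ge\max(1,i/2)$ to $|P|-|h_t(P)|$. This gives (a). If $\delta<1/2$, then by (a) some element of a nonempty support is isolated by some $h_t$, and the marginal at its image is nonzero. This gives (b). Part (c) follows by applying the definition twice, since $|h_t(P)|\le S$. For the first claim in (d), apply the definition separately for each value of the $W$-coordinate.

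For the second claim, let $P\subseteq X\otimes W$ with $1\le|P|\le S$. Contraction with a uniform linear functional on $W$ annihilates a given nonzero tensor with probability at most $1/2$. Since $P$ has fewer than $2^{2\kappa}$ pairs, there are $2\kappa$ functionals whose contractions together separate $P$. Let $\xi$ be uniform in $P$, with contractions $\xi_1,\dots,\xi_{2\kappa}\in X$. From $(h_t\otimes\id)\xi$ we can compute every $h_t\xi_i$. Guess $\xi_i$ to be the most likely preimage of $h_t\xi_i$. If $p_i$ is the distribution of $\xi_i$, the guess is right with probability
$$
\E_t\sum_y\max_{x:\,h_tx=y}p_i(x)=\int_0^1\E_t\big|h_t(\{p_i>u\})\big|\,du\ge(1-\delta)\int_0^1|\{p_i>u\}|\,du=1-\delta .
$$
So we recover $\xi$ with probability at least $1-2\kappa\delta$. On the other hand, for fixed $t$, no rule recovers $\xi$ with probability more than $|(h_t\otimes\id)(P)|/|P|$. \hfill$\blacksquare$

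\subsection{Proof of Lemma~\ref{lem:compl}}

List all nonzero linear functionals on $X$ that factor through some $g_j$. There are fewer than $S^\alpha2^{\ell_0}\le2^{\ell_1}$ of them, a number polynomial in $N$. A uniform vector of $X$ makes each of them nonzero with probability $1/2$. Fixing its coordinates one at a time by conditional expectations, we find a vector on which at least half of them are nonzero. Remove those functionals from the list and repeat. After at most $\ell_1$ vectors, the list is empty.

Let $Z$ be an $\ell_1$-dimensional subspace containing the chosen vectors. Then $g_j(Z)=g_j(X)$ for each $j$, since otherwise a listed functional would vanish on $Z$. Take any complement $X'$. For each basis vector $x'$ of $X'$, let $A_jx'$ be a vector of $Z$ with the same image under $g_j$, and extend linearly. \hfill$\blacksquare$

\end{document}
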